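# How Many Samples Does a Monte Carlo-Type Neural Operator Use? Exact Error Asymptotics and the Role of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo-type Neural Operator (MCNO) draws $N$ points once, learns one matrix per point, and rebuilds a function from the $N$ products. We determine the smallest error that this architecture can reach on Gaussian inputs of Matérn order $s>d/2$ in dimension $d$. For a smoothing nonlinear operator $G$, the optimal squared error is asymptotic to $\gamma_{s,d}\,n^{-2s/d}\,\mathbb E\|G'\|_{\rm HS}^2$ times the prior scale. Here $\gamma_{s,d}$ is a universal constant and $n$ is an effective sample size. If the products are summed, then $n=N$. If they are interpolated, then $n$ is set by the depth $T$. In one dimension it grows like $2^{T+1}$ and saturates at $0.7968\ldots N$, and four layers use at most 30 samples however many are drawn. On the Burgers benchmark, nearest-neighbor interpolation caps the root-mean-square rate at $N^{-1/2}$, and sorting the sample prevents convergence at every depth. The proof also gives the exact asymptotics of optimally weighted Monte Carlo quadrature in Sobolev spaces on the torus, for every dimension and smoothness.

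## I. Introduction

Neural operators such as DeepONet [3] and the Fourier Neural Operator [4] approximate maps between function spaces by combining pointwise nonlinearities with a nonlocal step. In the MCNO of Choutri, Chauhan, Mazhar and Jabari [1], [2], this step is especially cheap. A single random sample $y_1,\dots,y_N$ serves all layers. Each layer forms the products $\phi_iv(y_i)$ with learned matrices $\phi_i$ and returns to the grid by interpolation. The analysis in [1] bounds, at a rate close to $N^{-1/2}$, the deviation of one Monte Carlo average from its integral for a fixed kernel. It does not address the accuracy of a network whose matrices are chosen after the sample is drawn.

Several results bear on that accuracy. A single spatial average suffices for universal approximation [5], and random sensors are nearly optimal encoders for DeepONet [6]. Gaussian Poincaré inequalities bound the error due to unobserved inputs by a derivative [7], and worst-case rates are known for Gaussian Sobolev operators [8]. A Dirichlet energy also governs the prediction of pointwise transforms of a Gaussian field [9].

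For linear functionals the problem is one of quadrature. Ehler, Gräf and Oates [10] showed that random nodes with optimal weights attain the order $N^{-s/d}$ up to a logarithm. Krieg and Sonnleitner [11], [12] removed the logarithm; see also the recent survey [13]. Their estimates hold up to constant factors. Exact constants are classical for regular one-dimensional designs [14], and for first-order smoothness on an interval the error is an explicit function of the gaps [15]. We know of no limit theorem for the error at random nodes in general dimension or smoothness.

In this work we ask how many of its samples MCNO can use, and what each of them is worth. The question arises because $\phi_i$ acts on one sample only. Unless the products are summed, information travels only through the mismatch between the place where a value is read and the place where it is interpolated.

**Contributions.**

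- We identify the optimal error exactly, for every sample and depth (Proposition III.1).
- We prove that the rescaled error of optimally weighted Monte Carlo quadrature has a deterministic limit (Theorem III.3). This sharpens the order estimates of [10]–[12] for $H^s$ on the torus.
- We prove that the same constant governs nonlinear operators (Theorem III.4).
- We find the effective sample size of the interpolated network at every depth (Theorem III.5).
- For Burgers' equation we locate the constant within 4% and settle five reconstruction rules (Theorem IV.1).

Section II describes the model, Section III states the general results, and Section IV treats the benchmarks of [1]. Section V concludes. Proofs are in the appendix.

## II. Learning from a Frozen Sample

### A. Operator approximation

Let $D=\mathbb R^d/\mathbb Z^d$ and let $\|\cdot\|$ be the $L^2$ norm. Inputs are drawn from
$$\mu=\mathcal N\big(0,\alpha^2(-\Delta+\tau^2)^{-s}\big),\qquad \alpha,\tau>0,\quad s>d/2 .$$
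Put $p=2s/d$ and $\|f\|_s=\|(-\Delta+\tau^2)^{s/2}f\|$. The target $G$ takes values in $L^2(D)$ and satisfies $\mathbb E_a\|G(a)\|^2<\infty$.

The points $y_i$ are independent and uniform on $D$, which is the fine-grid limit of the sampling in [1]. The symbol $\mathbb E_a$ refers to the input, and $\mathbb E,\mathbb P$ refer to the sample.

### B. Iterative updates

With $\sigma$ the ReLU, set $v_0(x)=P(x,a(x))\in\mathbb R^{d_v}$ and
$$v_{t+1}(x)=\sigma\Big(W_tv_t(x)+\sum_{i=1}^N\psi_i(x)\,\phi_{t,i}\,v_t(y_i)\Big),\qquad G_\theta(a)(x)=Q(v_T(x)).$$
The width $d_v\ge d+2$ is fixed, and $P,Q$ are ReLU networks of any size. As in [4], the lifting receives the position $x\in[0,1)^d$. We study
$$\mathcal E_{N,T}^2=\inf_\theta\ \mathbb E_a\|G(a)-G_\theta(a)\|^2 ,$$
where the infimum is taken after the sample is drawn.

### C. Reconstruction rules

The weights $\psi_i\ge0$ encode the return to the grid. The formulas in [1], [2] sum over $i$, while the text describes values at sampled points followed by linear or nearest-neighbor interpolation. We treat each of the following readings, and make no claim about which one the experiments in [1] used.

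- **Summed:** $\psi_i=1/N$.
- **Linear:** $N=M^d$ with $M\ge3$, and $\psi_i$ is the multilinear hat function at the $i$th node $z_i$ of the uniform grid. This is the result of resizing the array of products to the output grid.
- **Nearest-neighbor:** $\psi_i$ is the indicator of the Voronoi cell of $z_i$.
- **Sorted** ($d=1$): the linear rule with $z_i=i/N$, after relabeling so that $y_1<\dots<y_N$.
- **In place** ($d=1$): piecewise linear interpolation with knots at the $y_i$ themselves.

## III. The Optimal Error of MCNO

### A. Receptive fields

Define
$$S_1(x)=\{i:\psi_i(x)>0\},\qquad S_{t+1}(x)=S_1(x)\cup\bigcup_{i\in S_1(x)}S_t(y_i).$$
For a finite set $Y\subset D$, let
$$V_G(x,Y)=\mathbb E_a\operatorname{Var}_a\big(G(a)(x)\,\big|\,a|_{Y\cup\{x\}}\big).$$
This quantity decreases as $Y$ grows.

**Proposition III.1.** *For every rule, sample and depth $T\ge1$,*
$$\mathcal E_{N,T}^2=\int_DV_G\big(x,\{y_i:i\in S_T(x)\}\big)\,dx .$$

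The inequality "$\ge$" persists for any activation and any nonlinear per-sample maps. It is an instance of under-reaching in message-passing networks [19].

### B. The value of one sample

**Assumption III.2.** The map $G:L^2(D)\to L^2(D)$ is Fréchet differentiable. Its derivative is continuous in the Hilbert–Schmidt norm and satisfies $\|G'(a)\|_{\rm HS}\le Ce^{C\|a\|}$. We write $J=\mathbb E_a\|G'(a)\|^2_{\rm HS}$.

The first limit theorem concerns linear functionals and does not need this assumption.

**Theorem III.3.** *There is a constant $\gamma=\gamma_{s,d}\in(0,\infty)$, depending only on $s$ and $d$, such that for every $g\in L^2(D)$,*
$$N^{p}\inf_{w\in\mathbb R^N}\ \sup_{\|f\|_s\le1}\Big|\int_Dgf-\sum_{i=1}^Nw_if(y_i)\Big|^2\longrightarrow\gamma\|g\|^2\qquad\text{in }L^1(\mathbb P).$$

**Theorem III.4.** *Under Assumption III.2, the summed rule satisfies, at any depth,*
$$N^p\,\mathcal E_{N,T}^2\longrightarrow\gamma\,\alpha^2J\qquad\text{in }L^1(\mathbb P).$$

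The sampling and the operator therefore contribute separate factors. The operator enters only through $J$.

### C. Interpolation and depth

Let $B_n$ be the value of $\mathbb E\,\mathcal E^2_{n,1}$ for the summed rule. Put $b=2^d$ and $\bar n_T=b+b^2+\dots+b^T$. Define the *effective sample size* by
$$n_0=0,\qquad n_{t+1}=\Psi(n_t),\qquad \Psi(k)=N\big(1-(1-b/N)^{k+1}\big).$$
Let $\omega_d$ be the positive root of $\omega=1-e^{-b\omega}$, so that $\omega_1=0.7968\ldots$.

**Theorem III.5.** *Consider the linear rule.*

1. *For every square-integrable $G$ and all $N,T$, we have $\mathbb E\,\mathcal E^2_{N,T}\ge B_{\bar n_T}$. For fixed $T$, the left side converges to $B_{\bar n_T}$ as $N\to\infty$.*
2. *Under Assumption III.2, if $N\to\infty$ and $T\to\infty$ at any relative speed, then*
$$n_T^{\,p}\,\mathcal E^2_{N,T}\longrightarrow\gamma\,\alpha^2J\qquad\text{in probability}.$$
3. *We have $n_T\asymp\min(b^T,N)$. Moreover, as $N\to\infty$, $n_T\sim\bar n_T$ if $b^T/N\to0$, and $n_T\sim\omega_dN$ if $b^T/N\to\infty$.*

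When $J>0$, reaching the order $N^{-s/d}$ thus requires depth $\log_bN-O(1)$, and that depth suffices. Before saturation, each further layer asymptotically divides the error by $2^s$, in every dimension.

The number $\omega_d$ is also the relative size of the giant component of a random $b$-out digraph [17]. Here we need more than its size. We use the number and the spatial law of the samples seen at each depth, together with a lower bound on that number at all output points simultaneously.

## IV. The Benchmarks

### A. Burgers' equation

*1) Problem setup.* Let $G(a)=u(\cdot,1)$, where $\partial_tu+u\,\partial_xu=\nu\,\partial_{xx}u$ on the circle, $u(\cdot,0)=a$ and $\nu>0$. The input law in [1] has $d=1$, $s=2$, $\alpha=25$ and $\tau=5$.

*2) Results and comparisons.*

**Theorem IV.1.** *This operator satisfies Assumption III.2 with $J>0$, and*
$$\frac7{33}\le\gamma_{2,1}\le\frac{71}{314}.$$
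*Consequently $\kappa:=25\sqrt{\gamma_{2,1}J}$ lies between $11.5\sqrt J$ and $11.9\sqrt J$, and Table I holds as $N\to\infty$.*

**Table I.** Optimal error on the Burgers benchmark. Asymptotic equivalences hold in probability, and $c>0$ does not depend on $N$ or $T$.

| Rule | Depth | Optimal error |
|---|---|---|
| Summed | any | $\mathcal E\sim\kappa N^{-2}$ |
| Linear | $T=4$ | $\mathbb E\mathcal E^2\ge B_{30}>0$ |
| Linear | $T\to\infty$, $2^T\ll N$ | $\mathcal E\sim\kappa\,4^{-(T+1)}$ |
| Linear | $2^T\gg N$ | $\mathcal E\sim\kappa\,(\omega_1N)^{-2}$ |
| Nearest-neighbor | any | $\mathbb E\mathcal E^2\asymp T^{-4}+N^{-1}$ |
| Sorted, or in place | any | $\mathbb P(\inf_T\mathcal E\ge c)\to1$ |
| Summed, equispaced $y_i$ | any | $\limsup N^2\mathcal E\le25\sqrt{J/720}$ |

Random points have the same order as equispaced ones, but their asymptotic error is at least $12.3$ times larger. The nearest-neighbor rule falls back to the plain Monte Carlo rate because a random mapping has short cycles [18].

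### B. Korteweg–de Vries equation

The KdV flow conserves the $L^2$ norm, so Proposition III.1 and Theorem III.5(1) apply. In particular, four linearly interpolated layers cannot improve, on average, on 30 summed samples. The linearization of the flow at zero is unitary, so Assumption III.2 fails. We obtain no exact constant for this equation.

## V. Conclusion

For smoothing operators, the best error of a summed or linearly interpolated MCNO is determined by a universal constant, the mean squared derivative of the target, and an effective sample size. Under interpolation, that size depends on the depth and on the order in which the samples are stored.

These are approximation results. The lower bounds apply to every training procedure. The matching constructions use weights of unrestricted precision, and we do not show that training finds them. A closed form for $\gamma_{2,1}$, and the exact constant for dispersive equations, remain open.

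## Appendix

Constants $C,c$ may change from line to line. They never depend on the sample size, the depth, or the scales $L,R$ introduced below.

### A. Proof of Proposition III.1

By induction, $v_t(x)$ is a function of $x$, $a(x)$ and $(a(y_i))_{i\in S_t(x)}$. This gives "$\ge$".

For the converse we encode several values in one sum, as in [20]. Use the channels $(x,\varrho(a(x)),w_t(x))$, where $\varrho\ge0$, $w_0=0$, $\beta\in(0,1)^N$ and
$$w_{t+1}(x)=\sum_i\psi_i(x)\big(\beta_i\varrho(a(y_i))+w_t(y_i)\big).$$
All channels are nonnegative, so this update is a layer of the network. We obtain
$$w_T(x)=\sum_jc_j(x)\,\beta_j\,\varrho(a(y_j)),$$
where $c_j(x)\ge0$ is independent of $\beta$ and is positive exactly when $j\in S_T(x)$.

For fixed $x$, the map $(m_j)\mapsto\sum_jc_j(x)\beta_jm_j$ is injective on $\mathbb Z^{S_T(x)}$ unless $\beta$ lies in one of countably many hyperplanes. By Fubini's theorem, one $\beta$ works for almost every $x$.

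Let $\varrho_k(r)$ be the index of the interval containing $r$ in the partition of $\mathbb R$ by $2^{-k}\mathbb Z\cap[-k,k]$. With $\varrho=\varrho_k$, the vector $v_T(x)$ determines $x$ and all the quantized values in its receptive field. By martingale convergence, the $L^2(dx\otimes\mu)$ distance from $G(a)(x)$ to functions of $v_T(x)$ tends to the claimed value as $k\to\infty$.

Bounded ReLU networks are dense in $L^2$ of any finite Borel measure on Euclidean space ([21], applied to the activation $\sigma(r)-\sigma(r-1)$). So we can choose a bounded continuous $Q$ that nearly attains this distance. Finally, replace $\varrho_k$ by nonnegative continuous piecewise linear functions converging to it away from its jumps. Point values of $a$ have no atoms, so dominated convergence completes the proof. ∎

### B. Proof of Theorem III.3

Given $a|_Y$, the field $a$ is its conditional mean plus an independent centered Gaussian field. The covariance $C_Y$ of the latter satisfies the standard identity
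$$\langle g,C_Yg\rangle=\alpha^2\sup_{f|_Y=0}\frac{|\langle g,f\rangle|^2}{\|f\|_s^2}.$$
By Hilbert space duality, this supremum is also the squared quadrature error in the theorem. We prove that, for $Y_n=\{y_1,\dots,y_n\}$,
$$\sup_n n^p\|\mathbb EC_{Y_n}\|<\infty,\qquad n^p\langle g,C_{Y_n}g\rangle\to\gamma\alpha^2\|g\|^2\ \text{ in }L^1. \tag{1}$$

We use one approximation result, [12, Theorem 1] with both integrability exponents equal to 2. It implies that, if $h_Y$ is the covering radius of a nonempty finite set $Y$, then
$$\|f\|\le Ch_Y^s\|f\|_s\qquad\text{whenever }f|_Y=0. \tag{2}$$

**Rescaling.** Let $\Pi$ be a unit-rate Poisson process on $D_L=\mathbb R^d/L\mathbb Z^d$. Set
$$\mathsf q_L(f)=\|(-\Delta+\tau^2/L^2)^{s/2}f\|^2,\qquad \langle g,A_Lg\rangle=\sup_{f|_\Pi=0}\frac{|\langle g,f\rangle|^2}{\mathsf q_L(f)} .$$
For $g\in L^2(D)$ and $g^L=g(\cdot/L)$, a change of variables gives
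$$Z_L(g):=L^{-d}\langle g^L,A_Lg^L\rangle=\alpha^{-2}L^{2s}\langle g,C_{\Pi/L}\,g\rangle. \tag{3}$$

If $f|_\Pi=0$, then $\|f\|^2\le\|A_L\|\mathsf q_L(f)$. By (2), $\|A_L\|\le Ch^{2s}$, where $h$ is the covering radius of $\Pi$, taken to be $\sqrt dL$ if $\Pi$ is empty. A union bound over empty cubes gives $\mathbb P(h>t)\le CL^de^{-ct^d}$ for $t\ge1$. Hence
$$\mathbb E\|A_L\|^k\le C_k(\log L)^{pk}\qquad(k\ge1,\ L\ge2). \tag{4}$$

**Comparing two scales.** We use an averaged form of IMS localization [16]. Let $\sqrt L\le R\le L$ and $R\ge16$. Choose $\chi\in C_c^\infty((0,R)^d)$ with $0\le\chi\le1$, equal to 1 at distance at least $\sqrt R$ from the boundary, and with $|\partial^\beta\chi|\le C_\beta R^{-|\beta|/2}$.

For $z\in D_L$, regard $f_z=\chi\,f(\cdot+z)$ as a function on $D_R$. Let $A_z$ be the operator $A_R$ built from the points $(\Pi-z)\cap[0,R)^d$, which form a unit-rate Poisson process on $D_R$. On $D_R$ we allow a different parameter $\tau'$ in place of $\tau$.

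Let $\hat f(\xi)$ denote Fourier coefficients in the orthonormal basis of $L^2(D_L)$. Orthogonality in $z$ gives
$$\int\langle g_z,f_z\rangle\,dz=\|\chi\|^2\langle g,f\rangle,\qquad \int\mathsf q_R(f_z)\,dz=\sum_\xi|\hat f(\xi)|^2\,\mathsf q_R(\chi e^{i\xi\cdot x}).$$

Let $c_\eta$ be the Fourier coefficients of $\chi e^{i\xi\cdot x}$ on $D_R$. For integers $m\ge0$, Parseval's identity gives
$$\sum_\eta|\eta-\xi|^{2m}|c_\eta|^2=\|\nabla^m\chi\|^2\le CR^{-m}\|\chi\|^2 .$$
Apply Jensen's inequality with $m\ge s$, and then Minkowski's inequality in $\ell^{2s}$ with weights $|c_\eta|^2/\|\chi\|^2$. This yields
$$\mathsf q_R(\chi e^{i\xi\cdot x})\le\|\chi\|^2\big(|\xi|+CR^{-1/2}\big)^{2s}.$$
Distinguishing whether $|\xi|\ge R^{-1/4}$, and using $2s>1$, we have
$$\big(|\xi|+CR^{-1/2}\big)^{2s}\le(1+C'R^{-1/4})|\xi|^{2s}+C'R^{-1/4}. \tag{5}$$
Thus, whenever $f|_\Pi=0$,
$$\int\mathsf q_R(f_z)\,dz\le\|\chi\|^2\big(1+CR^{-1/4}(1+\|A_L\|)\big)\mathsf q_L(f).$$

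Each $f_z$ vanishes on the points defining $A_z$, so $|\langle g_z,f_z\rangle|^2\le\langle g_z,A_zg_z\rangle\mathsf q_R(f_z)$. Apply the Cauchy–Schwarz inequality in $z$ and take the supremum over $f$. Separating the event $\|A_L\|>L^{1/16}$ gives
$$\langle g,A_Lg\rangle\le\frac{1+CR^{-1/8}}{\|\chi\|^2}\int\langle g_z,A_zg_z\rangle\,dz+\epsilon_L\|g\|^2. \tag{6}$$
Here $\epsilon_L=\|A_L\|\mathbf 1\{\|A_L\|>L^{1/16}\}$, and $\mathbb E\epsilon_L\le C/L$ by (4).

**A uniform bound.** Take $\tau'=\tau$. Expectations in (6), together with (4), give
$$\|\mathbb EA_L\|\le\|\mathbb EA_R\|+CR^{-1/9}.$$
Chaining along $R,R^2,R^4,\dots$ extends this to all $L\ge R$, since the errors are summable. Hence $\sup_{L\ge16}\|\mathbb EA_L\|<\infty$.

**Existence of the limit.** Let $g$ be a trigonometric polynomial on $D$. Then
$$\|(g^L)_z-g(z/L)\|_{L^2(D_R)}\le CR^{d/2}\big(R^{-1/4}+\|\nabla g\|_\infty R/L\big).$$
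Put $\zeta_z=R^{-d}\langle1,A_z1\rangle$. If $g=1$ or $R=\sqrt L$, then (4), (6) and $\|\chi\|^2=R^d(1+O(R^{-1/2}))$ imply
$$Z_L(g)\le L^{-d}\int|g(z/L)|^2\zeta_z\,dz+\epsilon',\qquad \mathbb E|\epsilon'|\le CR^{-1/9}. \tag{7}$$

Write $\Gamma_\tau(L)=\mathbb EZ_L(1)$. Taking $g=1$ gives
$$\Gamma_\tau(L)\le\Gamma_{\tau'}(R)+CR^{-1/9}.$$
With $\tau'=\tau$, chaining gives $\limsup\Gamma_\tau\le\liminf\Gamma_\tau<\infty$, so a limit $\gamma$ exists. With $R=L$, we see that it does not depend on $\tau$.

To prove $\gamma>0$, take $L$ an integer and place a fixed smooth nonnegative bump in each of the $K$ unit lattice cubes missed by $\Pi$. The sum $f$ satisfies $\int f=cK$ and $\mathsf q_L(f)\le C\|f\|^2_{H^m}=C'K$ for an integer $m\ge s$. Since $\mathbb EK=L^d/e$, we get $\gamma>0$.

**Convergence in $L^1$.** Take $R=\sqrt L$ in (7). The field $\zeta_z$ has dependence range $O(R)$. By (4), the averaged integral has variance $O((R/L)^d\log^{2p}L)$, and its mean tends to $\gamma\|g\|^2$. Therefore
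$$\mathbb E\big(Z_L(g)-\gamma\|g\|^2\big)_+\to0. \tag{8}$$

For the lower bound, let $e_k=e^{2\pi ik\cdot x}$. Multiplication by $e_k^L$ preserves vanishing on $\Pi$ and shifts frequencies by $O(1/L)$. By (5),
$$Z_L(1)\le\big(1+CL^{-1/4}(1+\|A_L\|)\big)Z_L(e_k).$$
Thus $\liminf\mathbb EZ_L(e_k)\ge\gamma$. The operator $\mathbb EA_L$ commutes with translations, so it is diagonal in the Fourier basis. It follows that $\liminf\mathbb EZ_L(g)\ge\gamma\|g\|^2$. With (8), this gives $Z_L(g)\to\gamma\|g\|^2$ in $L^1$. The uniform bound extends the conclusion to all $g\in L^2(D)$.

**Fixed sample size.** The variables $F_n=\langle g,C_{Y_n}g\rangle$ decrease in $n$ and are at most $C\|g\|^2$. Let $K_\lambda$ be a Poisson variable of mean $\lambda$, independent of the points.

Since $\mathbb P(K_{n/2}\le n)\ge1/2$, we have $\mathbb EF_n\le2\,\mathbb EF_{K_{n/2}}$. By (3), this proves the first part of (1).

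For $\lambda_\pm=n\pm n^{2/3}$, we have $F_{K_{\lambda_+}}\le F_n\le F_{K_{\lambda_-}}$ outside an event of probability at most $2e^{-cn^{1/3}}$. Together with (3), this proves the second part. ∎

### C. Proof of Theorem III.4

For an orthonormal basis $(\varphi_k)$ of $L^2(D)$, set
$$j_G(x)=\mathbb E_a\sum_k|(G'(a)\varphi_k)(x)|^2,\qquad\text{so that}\quad\int j_G=J.$$
We prove the stronger statement
$$\mathbb E\int_D\big|n^pV_G(x,Y_n)-\gamma\alpha^2j_G(x)\big|\,dx\to0. \tag{9}$$
The theorem follows from (9) and Proposition III.1. It suffices to prove that the square roots of the two terms converge to each other in $L^2(dx\otimes\mathbb P)$.

**Reduction to finite dimensions.** Let $\pi_m$ project onto the space $E_m$ of real trigonometric polynomials of degree at most $m$. Call $G$ *cylindrical* if $G(a)=\Phi(\pi_ma)$ with $\Phi\in C_c^\infty(E_m;E_m)$.

By Fernique's theorem and dominated convergence, $\pi_mG(\pi_m\cdot)\to G$ in the norm
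$$\big(\mathbb E_a\|G\|^2+\mathbb E_a\|G'\|_{\rm HS}^2\big)^{1/2}.$$
Cutoff and mollification then show that $G$ is a limit of cylindrical operators in this norm.

As in [7], apply the Gaussian Poincaré inequality conditionally on $a|_Y$, after discarding the extra observation $a(x)$. This gives
$$\int V_G(x,Y)\,dx\le\mathbb E_a\operatorname{tr}\big(G'(a)\,C_Y\,G'(a)^*\big), \tag{10}$$
first for cylindrical operators and then for their limits.

Since $a$ is independent of $Y_n$, (1) and (10) imply $n^p\,\mathbb E\int V_G\le C\int j_G$. Both $\sqrt{V_G}$ and $\sqrt{j_G}$ are seminorms in $G$. Applying this bound to differences, we may assume that $G$ is cylindrical.

**Linearization.** Fix $x$ and write $G(a)(x)=\Phi_x(\xi)$ with $\xi=\pi_ma$. Decompose $\xi=\bar\xi+\eta$, where $\bar\xi$ is the conditional mean given $a|_{Y_n\cup\{x\}}$. The vector $\eta$ is independent of these observations and Gaussian, with covariance
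$$\Sigma=\pi_mC_{Y_n\cup\{x\}}\pi_m\quad\text{on }E_m.$$
Taylor's formula gives $\Phi_x(\xi)=\Phi_x(\bar\xi)+\nabla\Phi_x(\bar\xi)\cdot\eta+O(|\eta|^2)$. Since $\mathbb E_a|\eta|^4\le3(\operatorname{tr}\Sigma)^2$, we obtain, uniformly in $x$,
$$\sqrt{V_G(x,Y_n)}=\big(\mathbb E_a|\Sigma^{1/2}\nabla\Phi_x(\xi)|^2\big)^{1/2}+O(\operatorname{tr}\Sigma). \tag{11}$$
The replacement of $\bar\xi$ by $\xi$ in the gradient is included in the error term.

Let $\delta_n=\|n^p\Sigma-\gamma\alpha^2I\|$. This number does not change when the point set is translated, because translations act orthogonally on $E_m$. An independent uniform translation turns $Y_n\cup\{x\}$ into $n+1$ independent uniform points. So the law of $\delta_n$ does not depend on $x$, and $\mathbb E\delta_n\to0$ by (1) and polarization.

Also, $\operatorname{tr}\Sigma$ is bounded and has mean tending to zero. Hence
$$\mathbb E\,n^p(\operatorname{tr}\Sigma)^2\le C\,\mathbb E\big[(1+\delta_n)\operatorname{tr}\Sigma\big]\to0 .$$
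Finally, $j_G(x)=\mathbb E_a|\nabla\Phi_x(\xi)|^2$. After multiplication by $n^{p/2}$, the main term of (11) is therefore within $C\sqrt{\delta_n}$ of $\sqrt{\gamma\alpha^2j_G(x)}$. This proves (9). ∎

### D. Proof of Theorem III.5

**Exploration.** Fix an open grid cell and a point $x$ in it. Start a first-in, first-out queue with the $b$ corners of the cell. At step $k$, remove the first index $i$ and set $X_k=y_i$. Append those corners of the cell containing $X_k$ that have not appeared before. Once the queue is empty, continue the sequence with fresh uniform points.

Each step reveals a previously unexamined point. The variables $X_1,X_2,\dots$ are therefore independent and uniform.

Let $U(k)$ count the nodes that are corners of the initial cell or of a cell containing one of $X_1,\dots,X_k$. Put $r_t=|S_t(x)|$ and $r_0=0$. The order of the queue gives
$$\{y_i:i\in S_t(x)\}=\{X_1,\dots,X_{r_t}\},\qquad r_{t+1}=U(r_t). \tag{12}$$
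A node that is not a corner of the initial cell is missed with probability $(1-b/N)^k$. Hence $\mathbb EU(k)=\Psi(k)$.

Call step $j$ a *collision* if the cell of $X_j$ shares a corner with the initial cell or with the cell of an earlier $X_i$. Given the past, a collision has probability at most $3^dj/N$.

**Part 1.** We always have $r_T\le\bar n_T$, with equality if the first $\bar n_T$ steps have no collision. The claim follows from (12), Proposition III.1, monotonicity, and the bound $V_G(x,Y)\le\mathbb E_a|G(a)(x)|^2$.

**Part 3.** For real $k\ge0$,
$$b(k+1)\Big(1-\frac{b(k+1)}{2N}\Big)\le\Psi(k)\le b(k+1). \tag{13}$$
Thus $n_t\le\bar n_t$. While $\bar n_{t+1}\le N$, we also have
$$\frac{n_{t+1}}{\bar n_{t+1}}\ge\frac{n_t}{\bar n_t}\Big(1-\frac{\bar n_{t+1}}{2N}\Big).$$
Since $\sum_{j\le t}\bar n_j\le2\bar n_t$, it follows that $n_t\ge\bar n_t(1-\bar n_t/N)$.

For large $N$, at the last $t$ with $\bar n_t\le N/2$ this gives $n_t\ge N/(8b)$. The sequence $n_t$ increases, so it then stays in $[N/(8b),N]$. Furthermore, $\Psi(Nz)/N\to1-e^{-bz}$ uniformly on $[0,1]$, and the iterates of this limit converge to $\omega_d$ uniformly on $[1/(8b),1]$. These facts give all the assertions of Part 3.

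**Concentration in all cells.** Let $K=\lceil N^{1/10}\rceil$. Let $\Omega_N$ be the event that both of the following hold for every initial cell:

- there is at most one collision in the first $K$ steps;
- $|U(k)-\Psi(k)|\le2b\sqrt{k\log N}$ for $K\le k\le N$.

For a given cell, two collisions have probability $O((K^2/N)^2)=O(N^{-8/5})$. Changing one $X_j$ changes $U(k)$ by at most $b$, so McDiarmid's inequality bounds each failure of the second condition by $2N^{-8}$. Hence $\mathbb P(\Omega_N)\to1$.

Call a cell *clean* if it has no collision in the first $K$ steps. A given cell is clean with probability $1-O(N^{-4/5})$.

Work on $\Omega_N$. Since $\Psi(k)\ge k/2$ for $k\le N$, we have
$$U(k)/\Psi(k)=1+O(N^{-1/25})\qquad(K\le k\le N).$$
For a clean cell, $U(k)=b(k+1)$ when $k\le K$, so (13) extends this estimate to all $k\le N$. For any cell, $bk\le U(k)\le b(k+1)$ when $1\le k\le K$. In particular, $r_t\ge\min(b^t,K)$ for $t\ge1$.

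The function $\Psi$ is positive, increasing and concave on $[0,\infty)$. Therefore
$$\big|\log(\Psi(k)/\Psi(k'))\big|\le\big|\log(k/k')\big|\qquad(k,k'>0).$$
Let $\lambda_t=|\log(r_t/n_t)|$. Then $\lambda_1=0$, and (12) gives
$$\lambda_{t+1}\le\lambda_t+O(N^{-1/25})+b^{-t}\,\mathbf 1\{\text{the cell is not clean}\}.$$
Up to $t_*=\lceil\log^2N\rceil$, this shows that $\lambda_t\le1+o(1)$ in every cell and $\lambda_t=o(1)$ in every clean cell.

For $t\ge t_*$, Part 3 gives $n_t\sim\omega_dN$ uniformly, and $r_t\ge r_{t_*}$. For an upper bound, fix $\omega'\in(\omega_d,1)$ and take $k=\lceil\omega'N\rceil$. Then
$$U(k)=(1-e^{-b\omega'}+o(1))N\le k ,$$
so $r_t\le k$ for all $t$. We conclude that on $\Omega_N$, for large $N$ and uniformly in $T\ge1$,
$$r_T\ge n_T/3\ \text{ in every cell},\qquad r_T/n_T=1+o(1)\ \text{ in every clean cell}. \tag{14}$$

**Part 2.** For each $x$, the explored points have the law of an independent uniform sample. By Fubini's theorem, (9) remains valid with $Y_n$ replaced by $\{X_1,\dots,X_n\}$, even though this set depends on $x$. Also $n_T\to\infty$ by Part 3. Put
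$$F_N(x)=n_T^p\,V_G(x,\{X_1,\dots,X_{r_T}\})\,\mathbf 1_{\Omega_N}.$$

By (14), for each $\epsilon>0$, the number $r_T$ lies between $(1-\epsilon)n_T$ and $(1+\epsilon)n_T$ outside a set of vanishing $dx\otimes\mathbb P$ measure. Monotonicity and (9) show that $F_N-\gamma\alpha^2j_G\to0$ in measure. Moreover,
$$F_N(x)\le n_T^p\,V_G(x,\{X_1,\dots,X_{\lceil n_T/3\rceil}\}),$$
and the right side is uniformly integrable by (9). The convergence therefore holds in $L^1(dx\otimes\mathbb P)$. Integrating over $x$ and using $\mathbb P(\Omega_N)\to1$ finishes the proof. ∎

### E. Proof of Theorem IV.1

**Regularity.** Let $\bar a=\int a$. Let $\rho_a$ be the probability density proportional to $\exp\big(-\frac1{2\nu}\int_0^x(a-\bar a)\big)$, and let $H$ be the periodic heat kernel of $e^{\nu\Delta}$. The Cole–Hopf formula reads
$$G(a)(x)=\bar a-2\nu\,\partial_x\log(H*\rho_a)(x-\bar a).$$

The map $a\mapsto\rho_a$ is $C^1$ from $L^2$ to $L^1$, with derivative of norm at most $1/\nu$. The function $H*\rho_a$ is at least $\min H>0$, and each of its spatial derivatives is bounded uniformly in $a$. So $G$ is $C^1$ from $L^2$ to $H^1$ with bounded derivative. The inclusion $H^1\subset L^2$ is Hilbert–Schmidt on the circle, which proves Assumption III.2.

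We have $G'(0)h=H*h$, and $\mu$ has full support. Hence $J>0$.

**Upper bound on $\gamma_{2,1}$.** We use the two classical energy principles for a beam resting on point supports. Let $h_i$ be the gaps of $\Pi$, and let knot $i$ lie between gaps $i-1$ and $i$. Apart from boundary terms of size $O_{\mathbb P}(1)$, sums of local functions of the gaps obey the law of large numbers for independent exponential variables. Recall that $\mathbb Eh^k=k!$ and that $Z_L(1)\to\gamma$ in probability.

Given numbers $m_i$, define a continuous function $\mathsf M$ on gap $i$ by
$$\mathsf M(t)=\tfrac12t(h_i-t)-m_i(1-t/h_i)-m_{i+1}t/h_i,\qquad0\le t\le h_i .$$
If $f|_\Pi=0$, integration by parts gives $\int f=-\int f''\mathsf M$. Since $\mathsf q_L(f)\ge\|f''\|^2$, we obtain
$$\langle1,A_L1\rangle\le\|\mathsf M\|^2=\sum_i\Big[\frac{h_i^5}{120}-\frac{h_i^3}{12}(m_i+m_{i+1})+\frac{h_i}3(m_i^2+m_im_{i+1}+m_{i+1}^2)\Big].$$

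Choose $m_i=c\,(h_{i-1}^2-h_{i-1}h_i+h_i^2)$. Then
$$\mathbb Eh_i^3(m_i+m_{i+1})=216c,\qquad \mathbb Eh_i(m_i^2+m_{i+1}^2)=216c^2,$$
$$\mathbb Eh_im_im_{i+1}=c^2\,\mathbb Eh(h^2-h+2)^2=98c^2.$$
Thus $\gamma\le1-18c+\frac{314}3c^2$. Taking $c=27/314$ gives $\gamma\le71/314$.

**Lower bound on $\gamma_{2,1}$.** Given slopes $\theta_i$, define a $C^1$ function vanishing on $\Pi$ by
$$f(t)=\frac{t^2(h_i-t)^2}{24}+\theta_it\Big(1-\frac t{h_i}\Big)^2-\theta_{i+1}\frac{t^2}{h_i}\Big(1-\frac t{h_i}\Big)$$
on gap $i$. Direct integration gives
$$2\int f-\|f''\|^2=\sum_i\Big[\frac{h_i^5}{720}+\frac{h_i^2}6(\theta_i-\theta_{i+1})-\frac4{h_i}(\theta_i^2+\theta_i\theta_{i+1}+\theta_{i+1}^2)\Big].$$

Choose $\theta_i=c\,h_{i-1}h_i(h_i-h_{i-1})$. Then
$$\mathbb Eh_i^2(\theta_i-\theta_{i+1})=24c,\qquad \mathbb E\frac{\theta_i^2+\theta_{i+1}^2}{h_i}=24c^2,$$
$$\mathbb E\frac{\theta_i\theta_{i+1}}{h_i}=-c^2\,\mathbb Eh(h-2)^2=-2c^2.$$
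Both $\|f\|^2$ and $\|f''\|^2$ are $O_{\mathbb P}(L)$, so $\mathsf q_L(f)=\|f''\|^2+o_{\mathbb P}(L)$. From $\langle1,A_L1\rangle\ge2\int f-\mathsf q_L(f)$ we get $\gamma\ge\frac16+4c-88c^2$. Taking $c=1/44$ gives $\gamma\ge7/33$.

The first four rows of Table I now follow from Theorems III.4 and III.5. Note that $B_n$ is nonincreasing and $n^4B_n$ has a positive limit, so $B_n\asymp n^{-4}$ for all $n\ge1$.

**Nonlocality.** For every closed proper arc $I$ and every $x$,
$$\mathbb E_a\operatorname{Var}_a\big(G(a)(x)\,\big|\,a|_I\big)>0. \tag{15}$$
Suppose otherwise, and take a nonzero smooth $h\ge0$ vanishing on $I$. The Cameron–Martin theorem gives $G(a+\epsilon h)(x)=G(a)(x)$ almost surely, for each $\epsilon$. By continuity and full support, this holds for all $a$. That contradicts $(H*h)(x)>0$.

For $I=x+[-\frac14,\frac14]$, translation invariance makes (15) a constant $c_0>0$.

**Nearest-neighbor rule.** Run the exploration with Voronoi cells, each of which has one associated node. Let $\ell$ be the first step at which $X_\ell$ falls in the cell of $x$ or of an earlier point. Then
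$$r_T=\min(T,\ell),\qquad \mathbb P(\ell=k\mid X_1,\dots,X_{k-1})\le k/N .$$
On $\{\ell=k\}$ with $k<T$, discard the last observation. With $B_0=\int V_G(x,\emptyset)\,dx$, this gives
$$B_T\le\mathbb E\,\mathcal E^2_{N,T}\le B_T+\frac1N\sum_{k\ge1}kB_{k-1}\le C(T^{-4}+N^{-1}).$$
With probability $1/N$ we have $\ell=1$, and then the only visible sample lies within $1/N$ of $x$. Hence $\mathbb E\,\mathcal E^2_{N,T}\ge c_0/N$ for $N\ge4$. The two lower bounds together match the upper bound.

**In-place rule.** Here $\psi_i(y_j)=\delta_{ij}$, so $S_T(x)=S_1(x)$ for every $T$. Thus $\mathcal E^2_{N,T}\ge c_0$ whenever all gaps are shorter than $1/4$. This event has probability tending to one.

**Sorted rule.** Suppose that $i<j$, $y_i\ge z_i$ and $y_j\le z_j$. Then all of $y_i,\dots,y_j$ lie in $[z_i,z_j]$. At every depth, the receptive field of each point of this arc therefore stays in the arc.

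Let $j=\lfloor N/2\rfloor$. If $y_j\ge z_j$, the arc $[z_j,1]$ has this property. Outputs on $[\frac12,1]$ then depend only on $a|_{[1/3,1]}$.

For the other case, recall that the uniform quantile process converges weakly to a Brownian bridge, whose maximum on $[0,\frac15]$ is almost surely positive. With probability tending to one, some $i\le N/4$ therefore has $y_i\ge z_i$. If also $y_j<z_j$, outputs on $[\frac14,\frac13]$ depend only on $a|_{[0,1/2]}$.

In both cases, integrating (15) gives a positive lower bound independent of $N$ and $T$.

**Equispaced points.** Let $Y=\{i/N:1\le i\le N\}$ and let $g$ be a trigonometric polynomial. The variance of the trapezoidal rule's error bounds $\langle g,C_Yg\rangle$. For large $N$, aliasing gives
$$\langle g,C_Yg\rangle\le\alpha^2\sum_k|\hat g(k)|^2\sum_{l\ne0}\big(4\pi^2(k+lN)^2+\tau^2\big)^{-2}\sim\frac{\alpha^2\|g\|^2}{720\,N^4}.$$
By (2), $N^4\|C_Y\|$ is bounded, so the resulting bound on the upper limit extends to all $g\in L^2$. Applying the reverse Fatou lemma in (10) gives $\limsup N^4\mathcal E^2\le\alpha^2J/720$. ∎
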